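# Sharp memory–recomputation trade-offs for trajectories of exact low rank with application to sketched dynamic optimization

Claude

*Autonomous unpublished manuscript*

**MSC:** 49M15, 65K10, 65Y20, 68Q17, 68W20

**Keywords:** Dynamic optimization, Adjoint method, Randomized sketching, Checkpointing, Time–memory trade-off, Lower bounds

## Abstract

Adjoint methods consume a state trajectory in reverse order. If the trajectory has rank $r$, sketching provides this with $\mathcal O(r)$ stored states and one forward sweep. We determine the worst-case cost when only $c\ge2$ states can be stored. The rank and the arithmetic are exact, the time stepper is a black box, and data whose size is independent of the state dimension are not counted. Uniformly over all time horizons, the optimal number of sweeps is of order $1+r/(c\log(2+c^2/r))$. In particular, two states suffice with $r+1$ sweeps, and order $r/\log r$ states are necessary and sufficient for a bounded number of sweeps. For a given horizon, the better of the new algorithms and binomial checkpointing is optimal up to constant factors in time and memory. The lower bound allows nonlinear compression and, for large state dimension, extends to randomized lossy algorithms in finite precision. The upper bounds are not claimed for approximately low-rank trajectories.

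## 1. Introduction

We determine how much recomputation is needed to evaluate adjoints with limited memory in problems of the form

$$\min_{u,z}\ \sum_{t=1}^{n_t}f_t(u_{t-1},u_t,z_t)\quad\text{subject to}\quad u_t=S_t(u_{t-1},z_t),\quad z_t\in\mathscr Z_{\mathrm{ad},t},\tag{1.1}$$

when the state trajectory has low rank. Here $u_t\in\mathbb R^n$ is the state, $z_t$ is the control, and $S_t$ performs one time step. We write $N=n_t+1$ for the number of states. The states are generated in the order $u_0,\dots,u_{N-1}$, but the adjoint equation uses them in the opposite order. For discretized partial differential equations, $n$ is often so large that only a few states fit in memory.

One remedy is checkpointing. With room for $c$ states, the binomial schedule of Griewank [4] uses a number of forward sweeps of order

$$R(N,c):=\min\Big\{k\ge1\ \Big|\ \tbinom{c+k}{c}\ge N\Big\}.\tag{1.2}$$

It is optimal among schedules that only store and recompute states [5,6]. For fixed $c$, the number of sweeps grows like $N^{1/c}$.

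A second remedy is compression. Muthukumar, Kouri and Udell [2] apply the randomized sketch of [3] to the trajectory, and Alshehri, Antil, Herberg and Kouri [1] build an adaptive semismooth Newton method on it. A trajectory of rank $r$ then needs one sweep and $\mathcal O(r)$ stored vectors, whatever the horizon. However, the sketch has to fit in memory. When it is too small, the Newton iteration can fail [1, Tables 1–2]. Other approaches use lossy coding [7], compressed checkpoints [8], or time-reversible low-rank integrators [9]. To our knowledge, it has not been determined what low rank is worth when the sketch does not fit, or whether sketching uses the least memory possible.

This article answers both questions for trajectories of exact rank at most $r$. First, we construct algorithms that store $c$ states and use a number of sweeps of order

$$\kappa(r,c):=1+\frac{r}{c\,\log(2+c^2/r)},\tag{1.3}$$

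independently of $N$. They recover earlier states from linear relations with states that are cheap to recompute. The dynamics may be nonlinear, nonautonomous and noninvertible. Secondly, we prove that no black-box method improves on the smaller of (1.2) and (1.3) by more than constant factors in time and memory. The algorithms require exact rank and exact arithmetic, whereas the lower bound also has a finite-precision version.

Several ingredients are borrowed. Identity (3.2) is known from the theory of positroids and juggling patterns [10,11], and has a counterpart for trellises of linear codes [12]. Our extension of it uses a symmetry argument in the spirit of [13], and Algorithm 2 uses Graham's list scheduling [14]. Extracting a pebbling from the run of an arbitrary algorithm is an idea of Dwork, Naor and Wee [15]. For pebbling lower bounds on the reversal of a chain, see also [16].

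Section 2 describes the model and states the main theorems. Section 3 contains the algorithms and Section 4 the lower-bound construction. Section 5 applies the results to sketched optimization. The proofs of the main theorems are completed in Appendices A and B.

## 2. Problem formulation and main results

We fix the control and write $u_t=\Phi_t(u_{t-1})$. Loading the initial state $u_0$ counts as step $0$ and requires no input. Thus a *sweep* consists of $N$ steps, and the trajectory can be continued periodically, with time read modulo $N$.

Logarithms have base two. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

### 2.1. The co-range sketch

Let $\mathbf U=[u_0\cdots u_{N-1}]$ have rank at most $r$. During a first sweep we record only the co-range sketch

$$\mathbf W=[w_0\cdots w_{N-1}]:=\boldsymbol\Upsilon\mathbf U\in\mathbb R^{r\times N}.$$

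To avoid storing $\boldsymbol\Upsilon$, take $\boldsymbol\Upsilon_{kl}=\xi_k^{l-1}$ with independent standard normal $\xi_1,\dots,\xi_r$. A nonzero polynomial has finitely many roots. Hence each row almost surely lowers the dimension of the kernel on $\operatorname{range}\mathbf U$, until that kernel is trivial. Consequently,

$$u_t=\mathbf Bw_t\quad\text{for all }t\tag{2.1}$$

with some $\mathbf B\in\mathbb R^{n\times r}$, and every linear relation among the $w_t$ holds among the $u_t$.

The methods of [1,2] also store a factor of the size of $\mathbf B$. We regard $\mathbf W$ as known and $\mathbf B$ as unknown. Storage and computations that involve only $\mathbf W$ are independent of $n$ and are not counted.

### 2.2. Reversal programs

**Definition 2.1.** A *reversal program with $c$ stored states* acts on a memory $x\in(\mathbb R^n)^c$, which is initially zero. It is a finite list of instructions, which may depend on $\mathbf W$, of three kinds.

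(a) *Advance to $t$.* The first block must contain $u_{t-1}$, unless $t=0$. It is overwritten by $u_t$.

(b) *Deliver $t$.* The first block must contain $u_t$. It is handed to the adjoint solver.

(c) *Update.* The memory $x$ is replaced by $\psi(x)$, where $\psi$ is any locally Lipschitz map.

The deliveries occur in the order $N-1,\dots,0$. The program is *valid* for $\mathbf B$ if all requirements are met for the trajectory (2.1). Its *cost* $T$ is the number of advances.

As in the checkpointing literature, the internal workspace of the state and adjoint solvers is not counted. Including the first sweep, the optimal worst-case number of sweeps is

$$K(N,r,c):=1+\frac1N\max_{\mathbf W\in\mathbb R^{r\times N}}\ \min\{T\mid\text{a program of cost }T\text{ is valid for all }\mathbf B\}.$$

### 2.3. Main results

**Theorem 2.2.** *For all $n\ge1$, $N\ge2$, $1\le r\le N$ and $c\ge2$,*

$$\min\{R(N,64c),\kappa(r,c)\}\ \lesssim\ K(N,r,c)\ \lesssim\ \min\{R(N,c),\kappa(r,c)\}.\tag{2.2}$$

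*The factor $64$ can be omitted if $c\ge\log N$. Moreover,*

$$\sup_NK(N,r,c)\asymp\kappa(r,c).\tag{2.3}$$

*The upper bound is attained with linear updates. The lower bound holds even for programs that are valid only on a set of matrices $\mathbf B$ that is not Lebesgue null.*

The last statement covers algorithms that branch on the data among countably many programs.

For the second theorem, consider a randomized algorithm that works in rounds. In each round it either evaluates some $\Phi_t$ at an arbitrary point or delivers the next vector. Its computations are unrestricted, and its random seed and the round number are free. Only the number of bits kept between rounds is limited.

**Theorem 2.3.** *Let $N\ge4$, $1\le r\le N$, $c\ge2$ and $n\ge N^2$. There is a random system with smooth maps $\Phi_t$, whose trajectory has rank at most $r$ and centered Gaussian entries of standard deviation at most $2N$, with the following property. Suppose an algorithm keeps at most $cn\log N$ bits and makes at most $T$ evaluations. If, with probability at least $1/2$, it delivers all states in reverse order with entrywise error at most $N^{-3}$, then*

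$$1+T/N\gtrsim\min\{R(N,64c),\kappa(r,c)\}.$$

## 3. Reversal algorithms with horizon-independent overhead

An *accumulator* is a memory block in which a prescribed linear combination of states is summed as those states become available. Its coefficients are computed from $\mathbf W$.

For $q\ge0$, $t\in\mathbb Z_N$ and $s\in\mathbb Z_N^q$, define

$$m(t,s):=\min\big\{m\ge0\ \big|\ w_t\in\operatorname{span}\{w_{t+l},w_{s_1+l},\dots,w_{s_q+l}:1\le l\le m\}\big\}.\tag{3.1}$$

Since $w_{t+N}=w_t$, we have $m(t,s)\le N$. For $q=0$ we write $m(t)$. Individual values can be large, but their average is small.

**Lemma 3.1.** *It holds that*

$$\sum_{t\in\mathbb Z_N}m(t)=N\operatorname{rank}\mathbf W.\tag{3.2}$$

*If $(t,s)$ is uniformly distributed on $\mathbb Z_N^{q+1}$, then*

$$\mathbb E\,m(t,s)\le1+\frac r{q+1}.\tag{3.3}$$

**Proof.** Place $q+1$ cyclic intervals of length $m$ independently and uniformly, and let $\rho_m$ be the expected rank of the columns in their union. Set $P_m=\mathbb P(m(t,s)>m)$.

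We pass from $\rho_{m-1}$ to $\rho_m$ by extending the intervals to the left, one at a time. When a column is added, its own interval has length $m-1$ and all others have length at most $m$. It therefore raises the rank with probability at least $P_m$. Hence

$$(q+1)P_m\le\rho_m-\rho_{m-1},\qquad m\ge1.$$

Summing, and using $\mathbb E\,m(t,s)=\sum_{m\ge0}P_m$, gives (3.3). If $q=0$, then $\rho_m-\rho_{m-1}=P_{m-1}$ exactly, and summing gives (3.2). □

### 3.1. Two stored states

The first algorithm takes each step backward by running the dynamics forward.

---

**Algorithm 1** Reversal with two stored states

**Require:** The sketch $\mathbf W$.

For $t=N-1,\dots,0$:

1. Find coefficients with $w_t=\sum_{l=1}^{m(t)}a_lw_{t+l}$.
2. Start from the state $u_{t+1}$ delivered last, or from step $0$ if $t=N-1$. Advance to $u_{t+m(t)}$ and accumulate $\sum_la_lu_{t+l}$.
3. Move the result to the first block and deliver it.

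---

By (2.1) the result is $u_t$, and computing it takes at most $m(t)$ advances. Identity (3.2) gives the following bound.

**Proposition 3.2.** *For every $N$, it holds that $K(N,r,2)\le r+1$.*

### 3.2. Shared forward solves

Estimate (3.3) shows that $q$ additional forward solves, started at random times, shorten the relations by a factor of about $q$. We call these solves *walkers*. Running them separately for each $t$ would cancel the gain, so each walker must feed many accumulators at once.

A schedule that reacts to the walkers' positions would destroy the uniformity needed in (3.3). We therefore fix time budgets in advance, and pass each relation that exceeds its budget to a smaller, independent group of walkers.

---

**Algorithm 2** Reversal with shared forward solves

**Require:** The sketch $\mathbf W$ and an integer $g\ge0$.

*Planning.* Set $Q_0=\mathbb Z_N$ and $q_i=2^{g-i}-1$. For $i=0,\dots,g-1$:

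1. Draw $s^1,s^2,s^3,\sigma\in\mathbb Z_N^{q_i}$ independently and uniformly. Set $\bar m_i(t)=\max_{k\le3}m(t,s^k)$ and $M_i=\sum_{t\in Q_i}\bar m_i(t)$.
2. Regard each $t\in Q_i$ as a job of duration $\bar m_i(t)$. In increasing order of $t$, start each job on the first free one of $q_i$ machines. Let $a(t)$ be its starting time and $\Theta_i$ the time at which all jobs have ended.
3. Set $\theta(t)=\Theta_i-a(t)$, and assign to $t$ the clock ticks in $(\theta(t)-\bar m_i(t),\theta(t)]$. At tick $\theta$, walker $l$ of group $i$ will hold $u_{\sigma_l+\theta}$.
4. Accept $t$ into group $i$ if $m\big(t,\sigma+\theta(t)-\bar m_i(t)\big)\le\bar m_i(t)$, where the shift acts on all components. The rejected times form $Q_{i+1}$.

Group $g$ has no walkers and accepts all of $Q_g$, with $\bar m_g(t)=m(t)$ and $M_g=\sum_{t\in Q_g}m(t)$.

*Execution.* Initialize all walkers in one sweep. For $t=N-1,\dots,0$, with $i$ the group that accepted $t$:

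5. If $i<g$, advance the clock of group $i$ to $\theta(t)$. At each tick, add the walkers' contributions to the accumulators of all accepted jobs assigned to that tick.
6. Add the contributions of $u_{t+1},\dots,u_{t+\bar m_i(t)}$ as in Algorithm 1. Deliver $u_t$ and free its accumulator.

---

**Proposition 3.3.** *For $c\ge4$, it holds that $K(N,r,c)\lesssim r/c+\sqrt r$.*

**Proof.** By Step 4, each $w_t$ is a linear combination of the columns used for it in Steps 5 and 6. Hence the algorithm is correct.

Within a group, the deadlines $\theta(t)$ are nondecreasing in the order of delivery. A job is therefore delivered before the clock passes its deadline, and group $i<g$ never holds more than $q_i$ accumulators. Together with the walkers and three further blocks, the memory is at most $3+2\sum_iq_i\le2^{g+2}$.

All machines are busy until the last job starts, so $\Theta_i\le M_i/q_i+N$. The walkers of group $i$ thus make at most $M_i+q_iN$ advances, and Step 6 makes at most $M_i$ more. Altogether,

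$$T\le N+2^{g+1}N+2\sum_{i=0}^gM_i.$$

Condition on the choices made for groups $0,\dots,i-1$, and fix $t\in Q_i$. The shift in Step 4 does not depend on $\sigma$. The shifted vector is therefore uniform and independent of $s^1,s^2,s^3$. Rejection means that the last of four independent, identically distributed values strictly exceeds the others, which has probability at most $1/4$. Hence $\mathbb P(t\in Q_i)\le4^{-i}$.

Since $\bar m_i$ is independent of $Q_i$, estimate (3.3) yields

$$\mathbb E\,M_i\le3\cdot4^{-i}N\,(1+2^{i-g}r).$$

It follows that $\mathbb E\,T\le N(9+2^{g+1}+12r/2^g)$, and some outcome of the planning meets this bound. Finally, let $2^g$ be the largest power of two not exceeding $\min\{c/4,\sqrt r\}$. □

### 3.3. Skipping forward steps

When $c$ exceeds $\sqrt r$, we use the linear relations to place checkpoints cheaply. For an interval $I$ of times, let $\operatorname{rk}I$ be the rank of $\{w_t:t\in I\}$.

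**Lemma 3.4.** *Let $J\subset I$ be intervals with $\operatorname{rk}J\ge\operatorname{rk}I-\Delta$, and let their first states be stored. Then any $k$ states of $I$ can be computed with at most $|J|+\Delta$ advances and $\Delta+k$ accumulators.*

**Proof.** Let $t_1<\dots<t_d$ be the times in $I$ whose column is not spanned by the columns of $J$ and the earlier columns of $I$. Then $d\le\Delta$. If $t_l>\min I$, then $u_{t_l-1}$ is a combination of the states of $J$ and $u_{t_1},\dots,u_{t_{l-1}}$. Every requested state is a combination of the states of $J$ and $u_{t_1},\dots,u_{t_d}$.

Give each of these combinations an accumulator and sweep through $J$. Then, for $l=1,\dots,d$, obtain $u_{t_l}$ by one advance from the completed accumulator for $u_{t_l-1}$, or from memory if $t_l=\min I$. Add its contributions to the remaining accumulators. □

Continue the trajectory periodically to a length $N'<2N$ that is a power of two, and omit the additional deliveries. For a dyadic interval $I$, let $J(I)$ be a shortest dyadic subinterval with $\operatorname{rk}J(I)\ge\operatorname{rk}I-\Delta$.

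**Lemma 3.5.** *The sum of $|J(I)|$ over all dyadic intervals $I\subset[0,N')$ is at most $2N'(1+r/\Delta)$.*

**Proof.** The sum equals $\sum_t\sum_{I\ni t}|J(I)|/|I|$. For fixed $t$, group the nested intervals $I\ni t$ by the value of $\lfloor\operatorname{rk}I/\Delta\rfloor$. There are at most $1+r/\Delta$ groups. If $I_0$ is the smallest member of a group, then $|J(I)|\le|I_0|$ for every member $I$. The group therefore contributes at most $1+\frac12+\frac14+\dots=2$. □

Fix $b=2^h$ with $2\le b\le\Delta$. By Lemma 3.5, there is a residue class modulo $h$ such that the intervals with $\log|I|$ in this class satisfy

$$\sum|J(I)|\le\frac{2N'}h\Big(1+\frac r\Delta\Big).\tag{3.4}$$

We call their lengths *selected*.

---

**Algorithm 3** Recursive reversal of a dyadic interval $I$

**Require:** The first states of $I$ and $J(I)$.

1. If $\operatorname{rk}I\le2\Delta$, sweep through $I$, store states whose columns form a basis, deliver all states of $I$ from them, and return.
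2. Split $I$ into dyadic *children* whose length is the largest selected length strictly below $|J(I)|$.
3. Take the children from right to left in batches of $b^2$, the last batch possibly being smaller. For each batch, use Lemma 3.4 once to compute the first states of $I'$ and $J(I')$ for all children $I'$ in it. Then reverse these children recursively.

---

**Proposition 3.6.** *For $c\ge16\sqrt r$, it holds that $K(N,r,c)\lesssim\kappa(r,c)$.*

**Proof.** Let $\Delta=\lfloor c/8\rfloor\ge c/16$, and let $b$ be the largest power of two not exceeding $c/(8\sqrt r)$. Then $2\le b\le\Delta$ and $h\asymp\log(2+c^2/r)$.

If Step 2 is reached, then $|J(I)|\ge\operatorname{rk}J(I)>\Delta\ge b$. Hence the children exist and have length at least $|J(I)|/b$. By minimality of $J(I)$, each child has rank less than $\operatorname{rk}I-\Delta$. At most $r/\Delta$ nested calls therefore reach Step 2. Each of them holds $2b^2$ states, while the other accumulators of Lemma 3.4 are released before recursing. The memory is at most

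$$2b^2r/\Delta+2\Delta+3\le c/2+c/4+3\le c.$$

An interval has at most $1+|I|/(b|J(I)|)$ batches, each costing at most $2|J(I)|$ advances. Its own cost is thus at most $2|J(I)|+2|I|/b$. All intervals in the recursion except the root have selected length. The initialization of the root costs at most $N'$, and so do all executions of Step 1 together. By (3.4),

$$T\le4N'+\frac{4N'}h\Big(1+\frac r\Delta\Big)+\frac{2N'r}{b\Delta}\lesssim N\Big(1+\frac r{ch}\Big).\qquad\square$$

## 4. A family of trajectories that are hard to reverse

### 4.1. Construction

Fix integers $L\ge1$ and $\delta\ge8c$ with $2L\delta\le r$. Choose $v_0,\dots,v_{N-1}\in\mathbb R^{2\delta}$ such that $\|v_k\|^2\le8\delta N$ and each vector has distance at least $1/N$ from the span of any $\delta-1$ or fewer of the others.

Independent standard Gaussian vectors have these properties with positive probability. The first fails with probability at most $1/4$ by Markov's inequality. The second fails with probability at most $N^\delta N^{-\delta-1}\le1/2$ by a union bound.

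Define

$$w_t:=\big(v_{\lfloor t/2^j\rfloor}\big)_{j=0}^{L-1},\tag{4.1}$$

padded with zeros to length $r$. Then $\|w_t\|\le2N$.

A *$j$-cell* is an interval $[k2^j,(k+1)2^j)$ of integers. We say that a set $S$ of times *covers* $t$ if, for every $j<L$, it meets the $j$-cell of $t$ or meets at least $\delta$ different $j$-cells. Projection onto the blocks of (4.1) shows that

$$\operatorname{dist}\big(w_t,\operatorname{span}\{w_s:s\in S\}\big)\ge1/N\quad\text{if }S\text{ does not cover }t.\tag{4.2}$$

We record a run as a sequence of *visits* $i=1,2,\dots$ with positions $p_i$. An advance to $t\ge1$ gives a *read* at $t-1$ followed by a *write* at $t$. An advance to $0$ gives only a write, and a delivery gives only a read. A *window* is a set of consecutive visits. It meets a cell, or covers a time, if its set of positions does.

For a read $i$, let $a(i)$ be the largest $a$ such that the window $[a,i-1]$ covers $p_i$.

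**Definition 4.1.** A record is *admissible* if $a(i)$ exists for every read and, for every $a$, at most $c$ reads satisfy $a(i)\le a<i$.

It suffices to check values of $a$ at which an instruction ends. Indeed, if visit $a+1$ is a write, then the count for $a$ is at most the count for $a+1$.

**Lemma 4.2.** *If a program for (4.1) is valid on a set of matrices $\mathbf B$ that is not null, then its record is admissible.*

**Proof.** Fix $a$, and call a visit $i>a$ *novel* if $w_{p_i}\notin\operatorname{span}\{w_{p_{a+1}},\dots,w_{p_{i-1}}\}$. The columns of the novel visits are linearly independent. Extend them to a basis of $\mathbb R^r$, and let $f$ be the number of novel reads.

Suppose we are given the memory after visit $a$ and the values of $\mathbf B$ on the other $r-f$ basis vectors. We can then replay the rest of the program. At a novel read, we copy the required value from the first block. At a novel write, the value is given. At any other write, it is a fixed linear combination of values already known.

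This recovers $\mathbf B$, and it defines a locally Lipschitz map

$$\mathbb R^{cn+(r-f)n}\to\mathbb R^{n\times r}$$

whose range contains every valid $\mathbf B$. The range would be null if $f>c$, so $f\le c$. For $a=0$ the memory is fixed, and the same argument gives $f=0$. By (4.2), every read $i>a$ that is not covered by $[a+1,i-1]$ is novel. Both requirements follow. □

### 4.2. The cost of jumps

Consider an admissible record with $T$ writes. We give it the structure of a tree, with an auxiliary root at position $-1$ that precedes all visits.

- The parent of a write at $0$ is the root. The parent of any other write is the preceding read.
- For a read $i$, let $\lambda(i)$ be the least $j<L$ such that $[a(i),i-1]$ meets the $j$-cell of $p_i$. Its parent is a visit of that window in that cell. If there is no such $j$, set $\lambda(i)=L$ and take $a(i)$ as the parent.

The *length* of an edge is the distance between the positions of its ends. We call a read with $\lambda(i)\ge1$ a *jump*. Edges ending in writes have length one, and edges ending in reads that are not jumps have length zero. A jump with $\lambda(i)<L$ has length less than $2^{\lambda(i)}$. By the definition of covering, the window $[a(i),i-1]$ of a jump meets at least $\delta$ cells of level $\lambda(i)-1$.

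The next lemma shows that nested shortcuts cannot substantially accelerate the forward solve.

**Lemma 4.3.** *For every $j<L$, a window that meets at least $\delta$ different $j$-cells contains at least $\delta2^j/4$ writes. Moreover,*

$$\sum_{\text{jumps }i}2^{\lambda(i)}\le\frac{8c}\delta\,T\le T.\tag{4.3}$$

**Proof.** Assume the first assertion for all levels below $j$. Let $V$ be a window that meets $\delta$ different $j$-cells and is minimal under inclusion, and let $T_V$ be its number of writes. Call a read $i\in V$ *internal* if $a(i)\in V$. By admissibility, at most $c$ reads in $V$ are not internal.

For an internal read, $[a(i),i-1]$ is a proper subwindow of $V$. It meets fewer than $\delta$ different $j$-cells, so $\lambda(i)\le j$. By the induction hypothesis, the window of an internal jump contains at least $\delta2^{\lambda(i)}/8$ writes. Each write lies in at most $c$ of these windows. Therefore

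$$\sum_{\text{internal jumps }i}2^{\lambda(i)}\le\frac{8c}\delta\,T_V\le T_V.\tag{4.4}$$

For $j=0$ this sum is empty.

Keep the edges of the internal reads, and those of the writes in $V$ whose parent is in $V$ or is the root. They connect $V$ into at most $c+2$ trees of total length at most $2T_V$. A tree of total length $\ell$ meets at most $\ell/2^j+2$ different $j$-cells. Hence

$$\delta\le2T_V/2^j+2(c+2).$$

Since $2(c+2)\le4c\le\delta/2$, we obtain $T_V\ge\delta2^j/4$, which completes the induction. The argument for (4.4), applied to the whole record, now gives (4.3). □

### 4.3. Counting over all time scales

**Proposition 4.4.** *Let $b,D$ be positive integers with $\min\{b,D\}=1$. Set $G=2b+D+1$ and $h=1+\log G$, and assume that*

$$L+h\le\log N,\qquad 8ch\le bL.\tag{4.5}$$

*Then every admissible record that delivers all states in reverse order satisfies*

$$\frac TN\ge\frac L{80}\min\Big\{\frac\delta c,\frac Dh\Big\}.$$

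**Proof.** Consider the pairs $(j,y)$ with $j<L$, $2^j\mid y+1$ and

$$(D+1)2^j\le y+1\le N-2b2^j.$$

Give such a pair the *mass* $2^j$ and the *zone* $Z=(y-(D+1)2^j,\,y]$, which is a union of $D+1$ different $j$-cells. For each $j$, the pairs have mass at least $N-G2^j\ge N/2$. The total mass is thus at least $NL/2$. We bound it from above in three steps, using that for a given $d$ at most $h$ values of $j$ satisfy $2^j\le d<G2^j$.

*Step I: Occupied zones.* Consider the edges that start at or before the delivery of a time $o$ and end after it. We call the positions of their parents, other than the root, the *pebbles at $o$*. These pebbles belong to edges that end in reads, so there are at most $c$ of them.

Call $(j,y)$ *occupied* if $Z$ contains a pebble at $o$ for every $o\in(y+b2^j,\,y+2b2^j]$. If the pebble $p$ at $o$ is used for $(j,y)$, then $2^j\le o-p<G2^j$. This leaves at most $h$ values of $j$, and for each of them at most $\min\{b,D+1\}\le2$ values of $y$. There are at most $cN$ pairs $(o,p)$, and an occupied pair uses at least $b2^j$ of them. The occupied pairs therefore have mass at most

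$$2hcN/b\le NL/4.$$

Now let $(j,y)$ be unoccupied, and choose $o$ in the above range with no pebble in $Z$. Follow the tree path from the root to the delivery of $y$. The edge of this path that passes the delivery of $o$ has its parent outside $Z$. Let the *tail* consist of the last edge whose parent is outside $Z$ and all subsequent edges.

For a visit $i$, let $o(i)$ be the position of the first delivery at or after $i$. Every edge of the tail ends in a visit $i$ with

$$p_i\in Z,\qquad y\le o(i)<y+2b2^j.\tag{4.6}$$

For fixed $j$, an edge thus belongs to at most $\min\{D+1,2b\}=2$ tails.

*Step II: Tails with a long jump.* Suppose that the tail contains a jump with $\lambda(i)>j$. A given jump accounts for mass at most $\sum_{j<\lambda(i)}2\cdot2^j\le2\cdot2^{\lambda(i)}$. By (4.3), these pairs have mass at most $16cT/\delta$.

*Step III: The remaining tails.* Such a tail changes its $j$-cell only by writes, which move one position to the right. It therefore starts at $y-(D+1)2^j$, and it reaches $y-2^j$ before any larger position. Its edges up to that moment have total length at least $D2^j$. By (4.6), they satisfy

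$$2^j\le o(i)-p_i<G2^j.$$

Each edge is thus used in this way by at most $2h$ pairs. None of these edges is a jump with $\lambda(i)=L$, so by (4.3) their total length is at most $2T$. The pairs of this step have mass at most $4hT/D$.

Adding the three bounds gives $NL/4\le16cT/\delta+4hT/D$, which implies the claim. □

## 5. Application to sketched dynamic optimization

Theorem 2.2 determines the memory required for a prescribed amount of recomputation.

**Corollary 5.1.** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, the least $c\ge2$ with $\sup_NK(N,r,c)\le k$ satisfies*

$$c\asymp1+\frac r{k\log(2+r/k^2)}.$$

**Proof.** The function $f(c)=\kappa(r,c)-1$ satisfies $f(\alpha c)\le f(c)/\alpha$ for $\alpha\ge1$. Put $y=r/k^2$ and $c_*=r/(k\log(2+y))$. Since $\log\big(2+y/\log^2(2+y)\big)\asymp\log(2+y)$, we have $f(c_*)\asymp k$. The assertion follows from (2.3). □

In particular, among methods with a bounded number of sweeps, the $\mathcal O(r)$ vectors stored in [1,2] are within a factor of order $\log r$ of the worst-case optimum. For exact rank, Algorithm 3 removes this factor.

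The algorithms can replace the reconstruction step of the semismooth Newton method in [1]. The adjoint step at time $t$ uses only $u_{t-1},u_t,u_{t+1}$. If the trajectory has rank at most $r$, the exact gradient therefore requires $c+\mathcal O(1)$ stored vectors, $\mathcal O(\kappa(r,c))$ forward sweeps and one adjoint sweep.

For a Hessian application, we reverse the joint trajectory of the state and its directional derivative. This trajectory also obeys a forward recursion, and its rank is at most the sum of the two ranks. The derivatives obtained in this way are exact, so the accuracy conditions [1, Assumption 3.2(b),(c)] hold with zero error. An increase of the rank along the iteration then raises the number of sweeps, while the number of stored states remains fixed.

**Remark 5.2.**

(a) Algorithms 1–3 feed reconstructed states back into the dynamics, so perturbations may be amplified. We prove no error bound for trajectories whose singular values merely decay, such as those in the experiments of [1]. Whether (1.3) can be attained stably for them remains open.

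(b) The lower bounds are worst-case statements about delivering states from a black-box time stepper. They do not restrict methods that exploit further structure, such as reversibility of the dynamics. The maps in Theorem 2.3 are smooth, but their Lipschitz constants are not bounded uniformly in $N$.

## Appendix A. Proof of Theorem 2.2

**Proof.** *Upper bound.* Binomial checkpointing [4,6] has cost at most $(R(N,c)+1)N$, where step $0$ takes the place of the initial checkpoint. For $c<16\sqrt r$ we have $\kappa(r,c)\asymp r/c\gtrsim\sqrt r$, so Propositions 3.2 and 3.3 give $K\lesssim\kappa$. For larger $c$, apply Proposition 3.6.

*Lower bound.* Put $\nu=\log N$. The inequalities $\binom{s+k}s\ge(1+k/s)^s$ and $\binom{s+k}s\ge(1+s/k)^k$ imply

$$R(N,s)\le sN^{1/s},\qquad R(N,s)\le1+\frac\nu{\log(1+s/\nu)}\quad\text{if }s\ge\nu.\tag{A.1}$$

By Lemma 4.2, it remains to choose the parameters in Proposition 4.4.

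*Step I.* Let $L_0=\min\{\nu/2,\ r/(16c)\}$. We claim that

$$1+\frac TN\gtrsim1+\frac{L_0}{\log(2+c/L_0)}\tag{A.2}$$

for a suitable $\mathbf W$. This is trivial if $L_0<1$. Otherwise take

$$L=\lfloor L_0\rfloor,\qquad\delta=8c,\qquad D=1,\qquad b=\lceil24c/L\rceil^2.$$

Then $2L\delta\le r$ and $h=2+\log(b+1)\le3\sqrt b$, so $8ch\le bL$. Also $h\lesssim\log(2+c/L_0)$. If $h>\nu/2$, then $h>L_0$ and (A.2) is again trivial. If $h\le\nu/2$, then (4.5) holds and Proposition 4.4 gives $T/N\ge L/(80h)$. This proves (A.2).

If $r\le8c\nu$, then $L_0=r/(16c)$ and the right-hand side of (A.2) is of order $\kappa(r,c)$. If $r>8c\nu$ and $\nu\le64c$, then $L_0=\nu/2$, and by (A.1) the right-hand side is at least a constant times $R(N,64c)$. If moreover $\nu\le c$, it is at least a constant times $R(N,c)$.

*Step II.* It remains to treat $r>8c\nu$ and $\nu>64c$. Take

$$L=\lfloor\nu/2\rfloor,\qquad\delta=\lfloor r/(2L)\rfloor,\qquad b=1,\qquad h=\lfloor L/(8c)\rfloor,\qquad D=2^{h-1}-3.$$

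Then $\delta\ge8c$, $h\ge\max\{4,\nu/(64c)\}$, $D\ge2^{h-2}$ and $h=1+\log G$, and (4.5) holds. Furthermore,

$$\frac{L\delta}c\ge\frac r{4c}\gtrsim\kappa(r,c),\qquad\frac{LD}h\ge2cN^{1/(64c)}\gtrsim R(N,64c).$$

Proposition 4.4 completes the proof of (2.2). Since $R(N,64c)\to\infty$ as $N\to\infty$, we also obtain (2.3). □

## Appendix B. Proof of Theorem 2.3

**Proof.** We may disregard the cases found trivial in Appendix A and assume $T\le N^2$. Take (4.1) with the parameters chosen there, and let $\mathbf B$ have independent standard normal entries. Choose a smooth function $\chi$ with $\chi(0)=1$ and support in $\{\|v\|_\infty\le N^{-3}\}$, and set

$$\Phi_0(v)=u_0,\qquad\Phi_t(v)=\chi(v-u_{t-1})\,u_t\quad(t\ge1).$$

Call a round a *hit* if it evaluates $\Phi_0$, evaluates $\Phi_t$ within $N^{-3}$ of $u_{t-1}$ in the maximum norm, or makes an accurate delivery. All other evaluations return zero. Form the record of Section 4.1 from the hits. We show that, for every fixed seed, it is admissible with probability greater than $1/2$.

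Fix a starting round, a memory content, and a pattern that declares which later rounds are hits. Replay the algorithm from these data. Answer evaluations not declared hits by zero. At each declared hit, reveal the exact states at its visits after the algorithm has chosen its vector. These states determine the answer.

Consider a read at $t$ that is not covered by the earlier visits of the replay. Conditionally on the revealed states, $\mathbf B$ is still standard Gaussian on the orthogonal complement of their columns $w_s$. By (4.2), the entries of $u_t$ are therefore conditionally independent Gaussians of standard deviation at least $1/N$. The algorithm's vector lies within $N^{-3}$ of $u_t$ with conditional probability at most $N^{-2n}$. Hence the probability that the replay has $f$ such reads and is accurate at the first $f$ of them is at most $N^{-2nf}$.

There are at most $T+N\le2n$ rounds. Thus there are at most $2^{2n+1}\le N^{3n}$ choices of starting round and pattern, and at most $N^{cn}$ memory contents. From any round on, the actual run coincides with one of these replays. The probability that more than $c$ uncovered reads follow some round is therefore at most

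$$N^{(c+3)n}N^{-2n(c+1)}\le N^{-n}.$$

At the start the memory is fixed. The probability that some read is not covered by all earlier visits is thus at most $2^{2n}N^{-2n}\le4^{-n}$.

The two probabilities sum to less than $1/2$. Hence some run is both successful and admissible. It has at most $T$ writes, so Proposition 4.4 and the estimates of Appendix A prove the theorem. □

## References

[1] M. Alshehri, H. Antil, E. Herberg, D.P. Kouri, An inexact semismooth Newton method with application to adaptive randomized sketching for dynamic optimization, Finite Elem. Anal. Des. 228 (2024) 104052.

[2] R. Muthukumar, D.P. Kouri, M. Udell, Randomized sketching algorithms for low-memory dynamic optimization, SIAM J. Optim. 31 (2) (2021) 1242–1275.

[3] J.A. Tropp, A. Yurtsever, M. Udell, V. Cevher, Streaming low-rank matrix approximation with an application to scientific simulation, SIAM J. Sci. Comput. 41 (4) (2019) A2430–A2463.

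[4] A. Griewank, Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation, Optim. Methods Softw. 1 (1) (1992) 35–54.

[5] J. Grimm, L. Pottier, N. Rostaing-Schmidt, Optimal time and minimum space-time product for reversing a certain class of programs, in: Computational Differentiation: Techniques, Applications, and Tools, SIAM, Philadelphia, 1996, pp. 95–106.

[6] A. Griewank, A. Walther, Algorithm 799: revolve: An implementation of checkpointing for the reverse or adjoint mode of computational differentiation, ACM Trans. Math. Softw. 26 (1) (2000) 19–45.

[7] S. Götschel, M. Weiser, Lossy compression for PDE-constrained optimization: Adaptive error control, Comput. Optim. Appl. 62 (1) (2015) 131–155.

[8] N. Kukreja, J. Hückelheim, M. Louboutin, P. Hovland, G. Gorman, Combining checkpointing and data compression to accelerate adjoint-based optimization problems, in: Euro-Par 2019, Lecture Notes in Comput. Sci., vol. 11725, Springer, 2019, pp. 87–100.

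[9] L. Einkemmer, J. Mangott, A memory-efficient adjoint state optimization method based on time-reversible dynamical low-rank approximation, 2026, arXiv:2608.21545.

[10] A. Postnikov, Total positivity, Grassmannians, and networks, 2006, arXiv:math/0609764.

[11] A. Knutson, T. Lam, D.E. Speyer, Positroid varieties: Juggling and geometry, Compos. Math. 149 (10) (2013) 1710–1752.

[12] R. Koetter, A. Vardy, The structure of tail-biting trellises: Minimality and basic principles, IEEE Trans. Inform. Theory 49 (9) (2003) 2081–2105.

[13] B. Gärtner, E. Welzl, A simple sampling lemma: Analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (4) (2001) 569–590.

[14] R.L. Graham, Bounds for certain multiprocessing anomalies, Bell Syst. Tech. J. 45 (9) (1966) 1563–1581.

[15] C. Dwork, M. Naor, H. Wee, Pebbling and proofs of work, in: CRYPTO 2005, Lecture Notes in Comput. Sci., vol. 3621, Springer, 2005, pp. 37–54.

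[16] D. Coppersmith, M. Jakobsson, Almost optimal hash sequence traversal, in: Financial Cryptography 2002, Lecture Notes in Comput. Sci., vol. 2357, Springer, pp. 102–119.
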